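# Error-Rate Identity Conditions for Nearest-Neighbor and Local Potential-Function Classifiers

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The nearest-neighbor rule consults one stored sample, whereas the potential-function classifier takes a vote of all samples with weights that decrease with distance. Here, their large-sample error rates are compared for an arbitrary distribution in $R^d$ with finitely many classes. The potentials need only be positive, nonincreasing, and local, in the sense that the share of distant samples tends to zero. The potential-function error is shown to lie asymptotically below the nearest-neighbor error by at least a weighted probability of disagreement, with a best possible constant. Necessary and sufficient conditions are obtained for identity of the limiting error rates and for convergence to the Bayes error. For the exponential potential $\exp(-h\|x-y\|^2)$ with $h\to\infty$, these conditions involve only the two smallest distances. An algorithm expresses them through the design samples, in a form that is almost surely valid however the sequence $h\to\infty$ is chosen from the data.

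## 1. INTRODUCTION

The nearest-neighbor (n–n) rule and the potential-function (pf) classifier are built from the same stored samples, and it is natural to ask when they perform alike. Srihari, White, and Snabb [1], following a comparison by Batchelor [2], gave conditions for identity of the decision surfaces. They noted that random samples cannot be expected to meet these conditions, and proposed error-rate identity as a weaker criterion. Here we solve that problem in the large-sample limit, for local potentials and every distribution.

The limiting n–n error is known for all distributions [3–5]. The theory of the pf classifier mostly concerns the case in which many samples share the vote. The exponential potential is then Bayes consistent, provided $h\to\infty$ and $nh^{-d/2}\to\infty$ [6]; the choice of $h$ from the data is treated in [7, Chapter 25] and [8]. Weighted votes of a fixed number of neighbors are studied in [9]. For the potential $\|x-y\|^{-\beta}$ and patterns with a density, $\beta=d$ gives consistency [10]. For $\beta>d$, with labels flipped with probability $p$, Barzilai, Kornowski, and Shamir [11] bound the limiting probability of departing from the Bayes decision by $Cp\log^{\beta/(\beta-d)}(1/p)$, under regularity assumptions.

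We show that no fixed local sequence of positive nonincreasing potentials is asymptotically worse than the n–n rule. Moreover, disagreements between the two rules cannot cancel in the error rate. Error-rate identity is therefore equivalent to asymptotic identity of the decisions on the set where the n–n rule is suboptimal. It holds iff the share of the nearest sample in the total potential tends to 1 on that set, and Bayes consistency holds iff that share tends to 0 (Theorem 1). For the exponential potential these become conditions on distances (Theorem 2). Section 4 treats potentials chosen after the labels have been seen. All results are asymptotic, and no rate of convergence is claimed.

## 2. PRELIMINARIES

Let $(X,Y),(X_1,Y_1),(X_2,Y_2),\ldots$ be independent and identically distributed in $R^d\times\{1,\ldots,M\}$, the first $n$ numbered pairs being the design samples. Let $\mu$ be the law of $X$, let $p(x)$ be the vector of probabilities $p_c(x)=P(Y=c\mid X=x)$, and put $p^*=\max_c p_c$. The Bayes error and the limiting n–n error are

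$$R^*=1-Ep^*(X),\qquad R_{nn}=1-E\sum_c p_c(X)^2 .$$

Their integrands differ exactly on the set

$$U=\{x\mid 0<p_c(x)<p^*(x)\text{ for some }c\}.$$

As in [1], write $[x,y]=\|x-y\|^2$. To break distance ties, attach to the patterns independent uniform variables $Z,Z_1,Z_2,\ldots$ in $[0,1)$, and let $\nu$ be the law of $(X,Z)$. Rank the samples by $[X,X_i]$, and then by $(Z_i-Z)\bmod 1$. Let $\rho_j$ and $y_j$ be the squared distance and the label of the sample of rank $j$. The n–n rule chooses $y_1$.

A *potential* is a positive nonincreasing function $K$ on $[0,\infty)$; the value $K(0)=\infty$ is allowed if $\mu$ has no atoms. Put

$$w_j=K(\rho_j),\qquad T_j=\sum_{i\ge j}w_i,\qquad W_j=w_j/T_j,\qquad W=W_1 .$$

The pf classifier chooses the class $g$ of largest total weight. In every vote below, a tie goes to the tied class that appears first in the ranking. Given the samples, the error rate and the weighted disagreement with the n–n rule are

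$$L_n(K)=1-\int p_g\,d\nu,\qquad \Delta_n(K)=\int\frac{(p_g-p_{y_1})^2}{p_g+p_{y_1}}\,d\nu ,$$

where $0/0=0$. Their expectations are denoted by $R_n(K)$ and $D_n(K)$. For two classes, $D_n=E[(p_1(X)-p_2(X))^2;\,g\ne y_1]$. We have

$$1-L_n-\Delta_n=\int\Theta(p_g,p_{y_1})\,d\nu,\qquad 
\Theta(s,t)=s-\frac{(s-t)^2}{s+t}=t+2t\,\frac{s-t}{s+t}. \tag{1}$$

On $[0,1]^2$ the function $\Theta$ is nondecreasing in $s$, and $|\Theta|\le1$.

A nonrandom sequence of potentials $K_n$ is *local* if, for every $\delta>0$,

$$\frac1{T_1}\sum_{\rho_j>\delta}w_j\to0\quad\text{in probability}. \tag{2}$$

This is the localization condition of Stone [4].

Call $x$ *regular* if two conditions hold:

- the $\mu$-average of $\|p-p(x)\|_1$ over a closed ball centered at $x$ tends to zero with the radius;
- for some $\kappa>0$, $\mu\{[x,\cdot]\le r\}\ge\kappa r^{d/2}$ for $0<r\le1$.

By the differentiation theorems for Radon measures [12, Chapter 2], $\mu$-almost every point is regular. Probabilities "at $x$" are conditional on $(X,Z)=(x,z)$; they do not depend on $z$.

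Fix $\beta>d$, and let $\mathcal K(r)$ consist of the potentials for which $u^{\beta/2}K(u)$ is nonincreasing on $u\ge r$. Let $x$ be regular and $r<\min(\delta,1)$. Except with probability exponentially small in $n$, at least $\kappa nr^{d/2}/2$ samples have $\rho_j\le r$. In that case, for fixed $k$ and large $n$, every $K\in\mathcal K(r)$ satisfies

$$\sum_{\rho_j>\delta}w_j\le nK(r)(r/\delta)^{\beta/2}\le 4\kappa^{-1}\delta^{-\beta/2}r^{(\beta-d)/2}\,T_k . \tag{3}$$

Hence $K_n\in\mathcal K(r_n)$ with $r_n\to0$ implies locality. This covers $e^{-h_nu}$ for every sequence $h_n\to\infty$, and also $u^{-\beta/2}$.

Finally, we reduce the ranking at $x$ to one dimension. Put

$$V_i=\mu\{[x,\cdot]<[x,X_i]\}+\big((Z_i-z)\bmod1\big)\,\mu\{[x,\cdot]=[x,X_i]\}.$$

The $V_i$ are independent and uniform on $[0,1]$, and almost surely they induce the ranking above. If $v_1<\cdots<v_n$ are their ordered values, then $\rho_j=q_x(v_j)$, where $q_x$ is the quantile function of $[x,X_1]$. Thus the weights are functions of the $V_i$.

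The law of $X_1$ given $V_1\le v$ is a mixture of the normalized restrictions of $\mu$ to an open and a closed ball of squared radius $q_x(v)$. So at a regular point, for each $\varepsilon>0$ there is $\delta>0$ such that

$$E\big[\|p(X_1)-p(x)\|_1\,\big|\,V_1\le v\big]\le\varepsilon\qquad\text{for }0<v\le\mu\{[x,\cdot]\le\delta\}. \tag{4}$$

Given the $V_i$, the labels are independent. The expected $\ell_1$ distance between $p(x)$ and the conditional law of $y_j$ is at most

$$2P(nv_j>t)+t\,E\big[\|p(X_1)-p(x)\|_1\,\big|\,V_1\le t/n\big].$$

Letting $n\to\infty$ and then $t\to\infty$ gives the following property.

**(P)** *At a regular point and for fixed $k$, the conditional law of $(y_1,\ldots,y_k)$ given the $V_i$ converges, in expected total variation, to that of $k$ independent labels with law $p(x)$.*

## 3. IDENTITY CONDITIONS

We first consider a finite vote, then general potentials, and then the exponential form.

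For two classes, the fact that a weighted vote is at least as reliable as a single voter follows from the inequality of Moore and Shannon [13]. We need a stronger statement, for any number of classes: when the vote overrules its heaviest voter, the odds favor a change toward the more probable class.

The tool is Katona's shadow theorem [14]. Suppose that any two members of a family of $r$-element sets share at least $s$ elements, where $1\le s\le r$. Then the $(r-s)$-element sets contained in some member are at least as numerous as the members.

**LEMMA 1.** *Let $y_1,\ldots,y_k$ be independent with law $p$, and let $g$ win their vote with fixed weights $w_1\ge\cdots\ge w_k\ge0$. Put $\pi_{cb}=P(y_1=c,\ g=b)$. If $b\ne c$ and $p_b\ge p_c$, then $p_c\pi_{cb}\ge p_b\pi_{bc}$. Consequently*

$$E\,\Theta(p_g,p_{y_1})\ge\sum_c p_c^2 . \tag{5}$$

*Proof.* Adding $\varepsilon2^{-j}$ to $w_j$, for small $\varepsilon>0$, removes ties without changing the winner. Fix the set $N$ of voters among $2,\ldots,k$ whose labels lie in $\{b,c\}$, and fix the labels of the voters outside $N\cup\{1\}$. Let $m=|N|$. Let $\mathcal F$ consist of the sets $A\subset N$ that outweigh $\{1\}\cup(N\setminus A)$ and also outweigh each class other than $b$ and $c$.

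The family $\mathcal F$ is closed under taking supersets. If $A,A'\in\mathcal F$, each has weight greater than $(w(N)+w_1)/2$. Hence $w(A\cap A')>w_1$, and so $|A\cap A'|\ge2$.

Let $f_i$ count the members of size $i$; then $f_0=f_1=0$. Suppose $2\le i<i'=m+2-i$. The complements in $N$ of the members of size $i$ have $m-i$ elements, and any two share at least $m-2i+2$. By Katona's theorem they contain at least $f_i$ sets of size $i-2$. The complements of these sets belong to $\mathcal F$, so $f_{i'}\ge f_i$.

Put $s=p_b$ and $t=p_c$. Apart from a nonnegative factor, the fixed configuration contributes to $t\pi_{cb}-s\pi_{bc}$ the amount

$$\sum_{i=2}^m f_i\,(s^it^{i'}-t^is^{i'})=\sum_{2\le i<i'}(f_{i'}-f_i)(s^{i'}t^i-s^it^{i'})\ge0 .$$

This proves the first assertion. By (1), the pair $\{b,c\}$ contributes $2(t\pi_{cb}-s\pi_{bc})(s-t)/(s+t)\ge0$ to $E\Theta-Ep_{y_1}$, and (5) follows. ∎

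The pf classifier has an unbounded number of voters, whose labels have different laws. Even a small total weight of distant voters may settle a near tie among the close ones, so they cannot be discarded. We show instead that they can only help.

Fix a regular $x$. Let $a>0$ be no larger than any nonzero difference between the numbers $0,p_1(x),\ldots,p_M(x)$, and choose $\delta$ for (4) with $\varepsilon=a/4$. Let $B_k$ be the event that, for some $j\ge k$ with $\rho_j\le\delta$ and some pair with $p_b>p_c$, the count of $b$ minus the count of $c$ among $y_1,\ldots,y_j$ is less than $aj/2$.

**LEMMA 2.** *There are numbers $\varepsilon_k$, decreasing exponentially and depending only on $a$ and $M$, such that $P(B_k)\le\varepsilon_k$ at $x$. For events $A_n$ determined by the $V_i$,*

$$\limsup_n P(A_n\cap B_k)\le\varepsilon_k\limsup_n P(A_n).$$

*Suppose that $B_k$ does not occur and that*

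$$\sum_{\rho_j>\delta}w_j\le aT_k/6 . \tag{6}$$

*Then*

(i) *$p_g\ge p_{g'}$, where $g'$ wins the vote of $y_1,\ldots,y_k$ with weights $w_j-w_k$;*

(ii) *$p_g=p^*$ if either $W\le a/(8k)$ or $w_1<(1+a/4)w_k$.*

*Proof.* For a pair with $p_b>p_c$, put $\xi_j=1\{y_j=b\}-1\{y_j=c\}$. Given $v_j=v$ with $\rho_j\le\delta$, the $j-1$ samples of lower rank, taken in random order, are independent and conditioned on $V\le v$. By (4), their values of $\xi$ have mean at least $3a/4$. Hoeffding's inequality gives

$$P(\rho_j\le\delta,\ \xi_1+\cdots+\xi_j<aj/2)\le Ce^{-j/C},$$

with $C$ depending only on $a$. The same bound holds for independent labels with law $p(x)$. Summing over $j\ge k$ and over the pairs defines $\varepsilon_k$. If the event is intersected with $A_n$, then by (P) its probability is at most $P(A_n)Ce^{-j/C}+o(1)$ for each fixed $j$. Dominated convergence of the series gives the second bound.

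Now split each weight as $w_j=(w_j-w_k)^++u_j$, where $u_j=\min(w_j,w_k)$. Put $S=\sum_ju_j\ge T_k$. Condition (6) forces $\rho_k\le\delta$. Let $F\le aS/6$ denote its left side. The $u_j$ are nonincreasing, and constant for $j\le k$. Summation by parts over the ranks with $\rho_j\le\delta$ therefore involves only partial sums of length at least $k$, and yields

$$\sum_ju_j\xi_j\ge\frac a2(S-F)-F\ge\frac a4S .$$

Thus in the weights $u_j$, each class leads every less probable class by at least $aS/4$. In the remaining weights no class exceeds $g'$. Hence no class less probable than $g'$ can win, which is (i).

Under either hypothesis of (ii), the remaining weights total less than $aS/4$. In the first case they total at most $aT_1/8$, while $S\ge7T_1/8$. In the second they total less than $kaw_k/4$, while $S\ge kw_k$. This proves (ii). ∎

The next lemma allows a fixed number of nearest samples to be removed.

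**LEMMA 3.** *Fix a regular $x$, a sequence of potentials, ranks $i$ and $j$, and numbers $\theta<\theta'$. At $x$, $P(W_i>\theta')\to1$ implies $P(W_j>\theta)\to1$, and $P(W_i<\theta)\to1$ implies $P(W_j<\theta')\to1$. If* (2) *holds at $x$, then for each $k$ the probability of* (6) *tends to 1.*

*Proof.* Relative to the law of an ordered uniform sample of size $n-j+1$, the vector $(v_j,\ldots,v_n)$ has density $\binom n{j-1}t^{j-1}$, where $t$ is its smallest coordinate. Under both laws $nt$ has a limiting gamma distribution. So a sequence of events has probability tending to zero under one law iff it does under the other.

A sample of size $n-j+1$ is also obtained by discarding $X_1,\ldots,X_{j-1}$. By exchangeability, their expected share of $T_1$ is $(j-1)/n$, and they include the nearest sample with that same probability. Discarding them changes $W$ and the ratio in (2) by amounts tending to zero in probability.

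These two facts transfer each assertion between rank 1 and any fixed rank, in either direction. For (6) we also use $P(\rho_k>\delta)\to0$. ∎

**THEOREM 1.** *For every distribution and every local sequence of potentials,*

$$\limsup_{n\to\infty}\,(R_n+D_n)\le R_{nn}. \tag{7}$$

(a) *The following are equivalent:*

- (i) *$R_n\to R_{nn}$;*
- (ii) *$P(g\ne y_1,\ X\in U)\to0$;*
- (iii) *$W\to1$ in probability on $\{X\in U\}$.*

(b) *$R_n\to R^*$ iff $W\to0$ in probability on $\{X\in U\}$.*

*Proof.* It suffices to prove each conclusion along some subsequence of any given subsequence. Convergence in $L^1(\mu)$ gives almost everywhere convergence along a subsequence. We may therefore assume that (2), and any other convergence being assumed, holds at almost every $x$.

At such a regular point, Lemmas 2 and 3 give $\Theta(p_g,p_{y_1})\ge\Theta(p_{g'},p_{y_1})$, except with probability $\varepsilon_k+o(1)$. The weights defining $g'$ are functions of the $V_i$, so (P) and Lemma 1 apply to $g'$. Letting $k\to\infty$, we obtain at $x$

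$$\liminf_n E\,\Theta(p_g,p_{y_1})\ge\sum_cp_c^2 . \tag{8}$$

Fatou's lemma and (1) give (7).

Consider (a). Since $W>1/2$ forces $g=y_1$, (iii) implies (ii). Outside $U$ we have $\Theta(p_g,p_{y_1})\le p_g\le p^*=\sum_cp_c^2$, so (8) gives $Ep_g\to\sum_cp_c^2$ there. Together with (P), this shows that (ii) implies (i).

Assume (i). By (7), $D_n\to0$, so we may work at a point $x\in U$ where $P(p_g\ne p_{y_1})\to0$. Choose $c$ with $0<p_c<p^*$, and $k$ with $\varepsilon_k<p_c$. Put $\theta=a/(8k)$ and $A_n=\{W\le\theta\}$. By (P), $P(A_n,\ y_1=c)=p_cP(A_n)+o(1)$. By Lemmas 2 and 3, $p_g=p^*$ on $A_n\setminus B_k$, apart from an event of vanishing probability. Hence

$$(p_c-\varepsilon_k)\limsup_nP(A_n)\le\limsup_nP(p_g\ne p_{y_1})=0 .$$

Lemma 3 now gives $P(W_j>\theta/2)\to1$ for every fixed $j$. Since $T_{j+1}=(1-W_j)T_j$, with probability tending to 1 we have

$$w_l\le T_l\le(1-\theta/2)^{l-1}w_1/\theta\le w_1/2$$

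for a sufficiently large fixed $l$.

Write $w_j=\phi_n(nv_j)$, where $\phi_n(t)=K_n(q_x(t/n))$ is nonrandom and nonincreasing. For $0<s<t$, the event $s<nv_1<nv_l<t$ has positive limiting probability. It follows that $\phi_n(t)\le\phi_n(s)/2$ for large $n$. Subdividing $[s,t]$ shows that $\phi_n(t)/\phi_n(s)\to0$.

A suitable finite grid has two points between $nv_1$ and $nv_2$ with limiting probability as close to 1 as desired. Therefore $w_2/w_1\to0$ in probability. Also $T_2\le2w_2/\theta$ with probability tending to 1. Thus $W\to1$, which is (iii).

Consider (b). If $W\to0$ at $x$, Lemmas 2 and 3 give $\limsup P(p_g\ne p^*)\le\varepsilon_k$ for every $k$. Points outside $U$ were treated above, so $R_n\to R^*$.

Conversely, if $R_n\to R^*$, we may work at $x\in U$ with a class $c$ such that $0<p_c<p^*$ and $P(g=c)\to0$. When $W_l>1/l$, the first $l$ samples outweigh all the others. By (P),

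$$P(g=c)\ge p_c^{\,l}\,P(W_l>1/l)-o(1).$$

Hence $P(W_l<2/l)\to1$, and Lemma 3 gives $P(W<3/l)\to1$. Since $l$ is arbitrary, the proof is complete. ∎

A corollary of Theorem 1 is that the Cover–Hart bound $R^*(2-MR^*/(M-1))$ of [3] holds for every local sequence of potentials. In the label-flipping model of [11], $R^*=p$ and $R_{nn}=2p(1-p)$. The limiting probability of departing from the Bayes decision is therefore at most $p$, for every $\beta>d$, every $\mu$ without atoms, and every measurable target.

The coefficient of $D_n$ in (7) cannot be increased. Let $X$ be uniform on $[0,1]$, with two classes of constant, unequal, positive probabilities. Let $K_n(u)=1$ for $u\le(\lambda/2n)^2$, and $K_n(u)=\exp(-n^3u)$ otherwise. The number of samples of weight 1 is asymptotically Poisson with mean $\lambda$. With probability tending to 1, the classifier is the n–n rule if this number is 0 or 1, and the majority of three neighbors if it is 2 or 3. Consequently both $R_{nn}-R_n$ and $D_n$ equal

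$$\tfrac12\lambda^2p_1p_2(p_1-p_2)^2+O(\lambda^3)+o(1),$$

and $\lambda$ may be taken arbitrarily small.

We now turn to the exponential form $K(u)=e^{-hu}$. The share $W$ depends on all the samples, and a crowd of samples just beyond the nearest one might outweigh it. The following extension of Stone's cone argument [4] shows that this is rare, for every $\mu$, unless the nearest sample is close on the scale $h^{-1/2}$.

**LEMMA 4.** *Let $h>0$ and $0<\varepsilon\le1$. Let $\sigma$ be a Borel function on a Borel set $E$, with $h\sigma(x)\ge\varepsilon$ and $\mu\{[x,\cdot]<\sigma(x)\}\le m$ for all $x\in E$. Then for every $y\in R^d$,*

$$\int_E\min\big\{1,e^{-h([x,y]-\sigma(x))/2}\big\}\,d\mu(x)\le C_d\,\varepsilon^{-d/2}m .$$

*Proof.* By scaling, take $h=1$. For $t\ge0$ let $E_t=\{x\in E\mid[x,y]\le\sigma(x)+t\}$. The ball $[x,y]\le2t$ can be covered by $C_d(1+t/\varepsilon)^{d/2}$ sets of squared diameter less than $\varepsilon$. Each of these that meets $E$ has mass at most $m$.

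Cover the rest of $E_t$ by $\gamma_d$ cones with vertex $y$, in each of which any two directions have cosine at least $3/4$. Let $x$ and $x'$ lie in this part of $E_t$ and in one cone, with $s=\|x'-y\|\le R=\|x-y\|$. Since $s^2>2t$,

$$[x,x']\le R^2+s^2-\tfrac32Rs\le R^2-\tfrac12s^2<R^2-t\le\sigma(x). \tag{9}$$

The set of such $x'$ thus has mass at most $m$. Letting $R$ reach or approach its supremum, we see that each cone contributes at most $m$. Hence

$$\mu(E_t)\le\big(\gamma_d+C_d(1+t/\varepsilon)^{d/2}\big)m .$$

The required integral equals $\frac12\int_0^\infty\mu(E_t)e^{-t/2}\,dt$. ∎

Put $Q_k=\sum_{j\ge k}(w_j/w_k)^{1/2}$, so that $T_k/w_k\le Q_k$. Apply Lemma 4 with $\sigma=\rho_k$ and $m=\Lambda/n$, and sum over $y=X_1,\ldots,X_n$. For every set of samples and every $h$, we obtain

$$\int_{\{h\rho_k\ge\varepsilon,\ nv_k\le\Lambda\}}Q_k\,d\nu\le C_d\,\varepsilon^{-d/2}\Lambda . \tag{10}$$

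**THEOREM 2.** *Let $K_n(u)=e^{-h_nu}$ with $h_n\to\infty$. For every distribution:*

(a) *$R_n\to R_{nn}$ iff $h_n(\rho_2-\rho_1)\to\infty$ in probability on $\{X\in U\}$.*

(b) *$R_n\to R^*$ iff $h_n\rho_1\to0$ in probability on $\{X\in U\}$. This holds iff $n\mu\{h_n[X,\cdot]\le1\}\to\infty$ in probability on $\{X\in U\}$.*

*Proof.* We have $P(nv_k>\Lambda)\le k/\Lambda$. So (10) shows that $T_k/w_k$ is bounded in probability on the events $\{h_n\rho_k\ge\varepsilon\}$. All limits below are in probability on $\{X\in U\}$.

If $W\to1$, then $w_2/w_1\to0$, which is the condition in (a). Conversely, that condition implies $h_n\rho_2\to\infty$. Then $T_2/w_2$ is bounded in probability, $T_2/w_1\to0$, and $W\to1$.

If $W\to0$, the case $k=1$ gives $h_n\rho_1\to0$. Given $X$, the number $N$ of samples with $h_n\rho_j\le1$ is binomial. If $h_n\rho_1\to0$, the conditional probability that $N=0$ tends to zero, so the mean $n\mu\{h_n[X,\cdot]\le1\}$ tends to infinity. That in turn gives $N\to\infty$ and $W\le e/N\to0$. Theorem 1 completes both parts. ∎

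Suppose $\mu$ has a density $f$. At almost every $x$, the vector $n^{2/d}(\rho_1,\ldots,\rho_k)$ converges in law to the first $k$ squared distances in a Poisson process of intensity $f(x)$. If $\mu(U)>0$ and $h_n\to\infty$, identity therefore holds iff $h_nn^{-2/d}\to\infty$, and consistency holds iff $h_nn^{-2/d}\to0$.

One might expect from (b) that identity always holds when $h_n\rho_1\to\infty$. This is false already in the plane. Let $P_t$ consist of the $2t$ points

$$(-it,\,0)\quad\text{and}\quad\Big(\sqrt{r_t^2-i^2t^2},\ it\Big),\qquad i=1,\ldots,t .$$

For large $r_t$ these points are at least $t$ apart. The squared distances from a given point of the first kind to the points of the second kind then differ by less than 1.

Let $X=\sum_t\lambda_t\zeta_t$, with the $\zeta_t$ independent and uniform on $P_t$. Choose the $\lambda_t$ to decrease so rapidly that the following hold:

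- points sharing their first $t$ terms are closer to one another than to all other points;
- points not sharing their first $t$ terms are at least $t\lambda_t/2$ apart;
- for points sharing their first $t-1$ terms, the terms after the $t$th alter squared distances by less than $\lambda_t^2/2$.

Take $n=\prod_{s<t}2s$ and $h_n=\lambda_t^{-2}$. Then $h_n\rho_1\ge t^2/4$ with probability at least $1-1/(2t)$. The number of samples sharing the first $t-1$ terms of $X$ is asymptotically Poisson with mean 1. With probability bounded away from zero there are at least two, all with $t$th term of the second kind, while that of $X$ is of the first kind. In this event $h_n(\rho_2-\rho_1)\le2$.

For other values of $n$, take $h_n$ large enough that $h_n\rho_1\to\infty$, as is possible because $\mu$ has no atoms. With $p\equiv(1/3,2/3)$, identity fails by Theorem 2.

## 4. DETERMINING IDENTITY

In practice the potential is selected using the labeled samples, so results are needed that hold for many potentials at once. We write $L_n(h)$, $\Delta_n(h)$, $R_n(h)$, and $D_n(h)$ in the exponential case.

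Following [15], we combine cones with McDiarmid's inequality [16]. If changing one of $n$ independent arguments alters a function by at most $c$, then the function deviates from its mean by more than $\eta$ with probability at most $2\exp(-2\eta^2/(nc^2))$.

**LEMMA 5.** *Let $\psi_n(h)$ depend on $(x,z)$, on $h>0$, and on only those samples with $V_i\le n^{-3/4}$. Suppose that its absolute value and its total variation in $h$ are bounded by a constant. Then almost surely*

$$\sup_h\Big|\int\psi_n(h)\,d\nu-E\int\psi_n(h)\,d\nu\Big|\to0 .$$

*Proof.* For a given sample, the set of $(x,z)$ with $V_i\le m$ has measure at most $(\gamma_d+1)m$. Indeed, (9) with $t=0$ and $\sigma(x)=[x,X_i]$ bounds the part with $x\ne X_i$ by $\gamma_dm$. The definition of $V_i$ bounds the part with $x=X_i$ by $m$.

By the Jordan decomposition we may assume that $\psi_n$ is monotone in $h$. Changing one sample alters the integral by $O(n^{-3/4})$. A deviation of $\eta$ therefore has probability at most $2\exp(-\eta^2\sqrt n/C)$, at any fixed $h$ or one-sided limit. Divide the $h$ axis at $O(1/\eta)$ points, between which the mean varies by at most $\eta$. Monotonicity, a union bound, and the Borel–Cantelli lemma finish the proof. ∎

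**LEMMA 6.** *For each $\tau>0$ there is a set $G$ of regular points with $\mu(G)>1-\tau$, on which common values of $a$, $\delta$, and $\kappa$ may be used, and there is $r>0$ with the following property. For each $k$, almost surely, the set of $(x,z)$ with $x\in G$ at which $B_k$ occurs, or at which* (6) *fails for some $K\in\mathcal K(r)$, has measure at most $\varepsilon_k+o(1)$.*

*Proof.* The set $G$ is obtained by taking first $a$, and then $\delta$ and $\kappa$, small enough. Choose $r$ so that the coefficient of $T_k$ in (3) is at most $a/6$. Then (6) fails only with exponentially small probability, uniformly on $G$.

Let $B'$ be the event $B_k$ with $j$ restricted to $v_j\le n^{-3/4}$. Its measure is at most $\varepsilon_k+o(1)$ almost surely, by Lemmas 2 and 5. With $l=\lceil n^{1/5}\rceil$, the rest of $B_k$ lies in $B_l\cup\{v_l>n^{-3/4}\}$. These events and the failure of (6) have expected measures summable in $n$, so their measures tend to zero almost surely. ∎

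**THEOREM 3.** *For every distribution and every $\tau>0$ there is a finite $H$ such that, almost surely,*

$$\limsup_{n\to\infty}\ \sup_{h\ge H}\big(|L_n(h)-R_n(h)|+|\Delta_n(h)-D_n(h)|\big)\le\tau .$$

*Proof.* It suffices to obtain a fixed multiple of $\tau$ as a bound on the deviations of $\int\Psi(p_g,p_{y_1})\,d\nu$, where $\Psi(s,t)$ is either $s$ or $\Theta(s,t)$. Take $G$, $a$, and $r$ from Lemma 6. Put $H=\beta/(2r)$, so that $e^{-hu}\in\mathcal K(r)$ for $h\ge H$, and put $\varepsilon=\log(1+a/4)$. The constants $k$, $\Lambda$, and $l>k$ will be chosen in that order.

Let $g''$ win the vote of the first $l$ samples with weights $w_j$. Put $\tilde p=p^*$ if $h\rho_k<\varepsilon$, and $\tilde p=p_{g''}$ otherwise. Define $\psi_n(h)=\Psi(\tilde p,p_{y_1})$ if $x\in G$ and $v_l\le n^{-3/4}$, and $\psi_n(h)=0$ otherwise.

A real linear combination of $l$ exponentials in $h$ either vanishes identically or has fewer than $l$ zeros. Hence $\psi_n$ is piecewise constant in $h$ with boundedly many pieces, and Lemma 5 applies to it.

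For $h\ge H$, we have $\psi_n(h)=\Psi(p_g,p_{y_1})$ outside the three sets below. When $h\rho_k<\varepsilon$ this follows from Lemma 2(ii). Otherwise it holds because the lead of $g''$ exceeds $T_{l+1}$.

(i) *The set where $x\notin G$, or the exception in Lemma 6 occurs, or $nv_k>\Lambda$, or $v_l>n^{-3/4}$.* By Lemmas 5 and 6 its measure is almost surely at most $\tau+\varepsilon_k+k/\Lambda+o(1)$.

(ii) *The set where $h\rho_k\ge\varepsilon$, $nv_k\le\Lambda$, and $T_{l+1}\ge w_k$.* Monotonicity of the weights gives

$$T_{l+1}/w_k\le(w_{l+1}/w_k)^{1/2}Q_k\le Q_k^2/(l-k).$$

By (10), the measure is at most $C_d\varepsilon^{-d/2}\Lambda/\sqrt{l-k}$ for every $h$.

(iii) *The set where $x\in G$, $v_l\le n^{-3/4}$, and $g''$ leads some other class by less than $w_k$ among the first $l$ samples.* The count of zeros shows that Lemma 5 applies to its indicator, so it suffices to bound its expected measure. By (P), at a cost $o(1)$ uniform in $h$, we may take the labels to be independent with law $p(x)$, and independent of the weights.

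If one class has probability 1, the event in (iii) cannot occur. Otherwise every possible winner $b$ has $a\le p_b\le1-a$. Its lead over a class $c$ is $\sum_{j\le l}w_j\xi_j$, with $\xi_j=1\{y_j=b\}-1\{y_j=c\}$. Each of the first $k$ terms puts mass at most $1-a$ on any interval of length $w_k/2$. By the Kolmogorov–Rogozin inequality [17], a sum of independent variables with $k$ such terms puts mass at most $C/\sqrt{ak}$ on any interval of that length. Thus the measure of (iii) is almost surely at most $4CM^2/\sqrt{ak}+o(1)$, uniformly in $h$.

Choose $k$, $\Lambda$, and $l$ so that the three bounds total at most $2\tau+o(1)$. Then almost surely

$$\limsup_n\sup_{h\ge H}\Big|\int\Psi(p_g,p_{y_1})\,d\nu-E\int\psi_n(h)\,d\nu\Big|\le4\tau .$$

By Fatou's lemma the same bound holds with the first integral replaced by its expectation. The triangle inequality completes the proof. ∎

When there is a density, the inequality (7) survives even if the whole shape of the potential is chosen from the labeled samples.

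**THEOREM 4.** *Suppose $\mu$ has a density. For every $\tau>0$ there is $r>0$ such that, almost surely,*

$$\limsup_{n\to\infty}\ \sup_{K\in\mathcal K(r)}\big(L_n(K)+\Delta_n(K)\big)\le R_{nn}+\tau .$$

*Proof.* By (1) and Lemmas 2 and 6, it suffices to show that for fixed $k$, almost surely,

$$\liminf_n\ \inf_K\int\Theta(p_{g'},p_{y_1})\,d\nu\ge1-R_{nn}. \tag{11}$$

Put $\mathbf t=n^{2/d}(\rho_1,\ldots,\rho_k)$. For a label string $\mathbf b=(b_1,\ldots,b_k)$ and a class $c$, define a measure on $(0,\infty)^k$ by

$$m_n^{\mathbf b,c}(A)=\int\big(1+\Theta(p_c,p_{b_1})\big)\,1\{(y_1,\ldots,y_k)=\mathbf b,\ \mathbf t\in A\}\,d\nu .$$

Let $\Pi_x$ be the Poisson limit law of $\mathbf t$ at $x$, which is absolutely continuous. The set where $v_k>n^{-3/4}$ has measure tending to zero almost surely. So by (P) and Lemma 5, almost surely,

$$m_n^{\mathbf b,c}(A)\to m^{\mathbf b,c}(A)=\int\big(1+\Theta(p_c,p_{b_1})\big)\prod_{j\le k}p_{b_j}\ \Pi_x(A)\,d\mu(x)$$

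for the whole space and for every box with rational corners.

Given $K$, $n$, and $\mathbf b$, the set of $\mathbf t$ for which $g'=c$ is an intersection of at most $M$ sets. Each is defined by a strict or weak inequality for a linear combination of the $K(n^{-2/d}t_j)$. Each is therefore monotone in every coordinate, in a fixed direction.

Divide a large cube into $N^k$ equal cells. A monotone set splits at most one cell on each diagonal running in its direction of monotonicity, and so at most $kN^{k-1}$ cells in all. Since $m^{\mathbf b,c}$ is finite and absolutely continuous, the convergence is uniform over the sets in question. (This is the usual argument for monotone layers; see [7, Chapter 13].)

Finally, sum the limit measures of these sets over $\mathbf b$ and $c$. Lemma 1, applied for each $x$ and $\mathbf t$, shows that the sum is at least $2-R_{nn}$. This proves (11). ∎

The conditions of Theorem 2 refer to the unknown distribution, in particular through $U$. Algorithm I replaces them by two statistics of the design samples.

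**ALGORITHM I** (Error-rate identity).

I1. For each sample $X_i$, find the four highest-ranking other samples, using $(X_i,Z_i)$ as the test point. Let $y_{i1},\ldots,y_{i4}$ be their labels, and $\rho_{i1},\rho_{i2}$ the two smallest squared distances.

I2. Put
$$\omega_i=1\{y_{i1}=y_{i2}=y_{i3}\}-1\{y_{i1}=y_{i2},\ y_{i3}=y_{i4}\}.$$

I3. For the chosen $h$, return
$$I_n(h)=\frac1n\sum_i\omega_i\,e^{-h(\rho_{i2}-\rho_{i1})},\qquad J_n(h)=\frac1n\sum_i\omega_i\,(1-e^{-h\rho_{i1}}).$$

**THEOREM 5.** *For every distribution, the following hold almost surely for the exponential potential, simultaneously for all sequences $h_n\to\infty$:*

(a) *$\limsup_n\big(L_n(h_n)+\Delta_n(h_n)\big)\le R_{nn}$;*

(b) *$L_n(h_n)\to R_{nn}$ iff $I_n(h_n)\to0$;*

(c) *$L_n(h_n)\to R^*$ iff $J_n(h_n)\to0$.*

*Proof.* For independent labels with law $p(x)$, the expression in I2 has mean

$$\omega(x)=\sum_cp_c^3-\Big(\sum_cp_c^2\Big)^2 .$$

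This is the variance of $p_y(x)$ for a label $y$ with law $p(x)$. It is positive on $U$ and zero elsewhere. Passing from $n-1$ to $n$ samples changes the two nearest with probability $2/n$. Hence (P) gives, uniformly in $h$,

$$EI_n(h)=E\big[\omega(X)e^{-h(\rho_2-\rho_1)}\big]+o(1),\qquad EJ_n(h)=E\big[\omega(X)(1-e^{-h\rho_1})\big]+o(1).$$

Along any numerical sequence $h_n\to\infty$, these means tend to zero iff the respective conditions of Theorem 2 hold.

A sample is among the four nearest of at most $4(\gamma_d+1)$ others. There are at most four in each cone, by (9) with $t=0$, and at most four at its own location, by the cyclic ranking. Changing one sample therefore alters $I_n$ and $J_n$ by $O(1/n)$. Treating the two indicators in I2 separately writes each statistic as a difference of bounded monotone functions of $h$ with this same property. The argument of Lemma 5 shows that $I_n-EI_n$ and $J_n-EJ_n$ tend to zero uniformly in $h$, almost surely.

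Intersect this event with the events of Theorem 3 for $\tau=1,\frac12,\frac13,\ldots$. On the intersection, $L_n(h_n)-R_n(h_n)\to0$ and $\Delta_n(h_n)-D_n(h_n)\to0$ for every numerical sequence $h_n\to\infty$. Theorems 1 and 2 apply to each such sequence, and (a)–(c) follow. ∎

The exceptional null set does not depend on the sequence. Theorem 5 therefore covers any method of selecting $h_n$ from the data, provided that the selected values tend to infinity.

## 5. CONCLUDING REMARKS

Among classifiers given by a fixed local sequence of potentials, none is asymptotically worse than the n–n rule. The error-rate identity proposed in [1] occurs precisely when the pf classifier comes to reproduce the n–n decisions wherever those decisions are suboptimal. A persistent disagreement on that set always yields a persistent reduction in error.

The proof of Theorem 1 uses the geometry of $R^d$ only through (4). It therefore holds in any separable metric space when the $p_c$ are continuous. The later theorems use the Euclidean structure. For general potentials chosen from the labels we have proved only the upper bound, within $\mathcal K(r)$ and assuming a density. Identity conditions in that setting, and rates of convergence under smoothness assumptions, are not treated here.
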